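# Minimal Rank and Sharp Order Bounds of Compensators for Weak Resilience

Claude

*Autonomous unpublished manuscript*

**Abstract.** A networked system is weakly resilient if no choice of locally stabilizing controllers can destabilize it. Sadamoto et al. enforce this property by a compensator with as many states as the plant, and suggest that a smaller one may do. In this paper, we study how small it can be. We consider any number of controllable and observable linear subsystems with scalar local signals, and strictly proper linear compensators driven by the interaction outputs. We show that the least number of signals to be measured is exactly the rank distance $\rho$ from the coupling matrix to a cascade. The least order lies between $\nu\rho$ and $\mu\rho$, where $\mu$ is the controllability index of the compensation input and $\nu$ is a local index, and both bounds are attained. For two subsystems and one compensation actuator, there is an open set of plants on which not a single state can be saved. For almost all link weights, $\rho$ lies between the feedback vertex number and half of it. Under diffusive coupling, it equals the edge cover number for almost all weights.

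## I. Introduction

The local controllers of an infrastructure network may be retuned by operators or replaced by attackers. In [1], Sadamoto, Sandberg, Besselink, Ishizaki, Imura and Johansson have called a network *weakly resilient* if it stays stable under every such change that keeps each isolated local loop stable. For two subsystems, they have identified this property with a cascade structure. Building on [2], they have also given a supervisory compensator that creates this structure.

That compensator measures interaction signals and runs a model of the whole plant. In [1, Remark 1], the authors observe that a cascade needs a compensator input matrix of lower rank than full decoupling does, and they expect this to help in reducing the order. This leaves open how low the rank and the order can be made.

Subsequent work has developed the idea into retrofit control. Low-dimensional retrofit controllers have been obtained by projection in [3], [4], and all retrofit controllers have been parameterized in [5]. There, the structure of the added local controllers is chosen by the designer. Here, the compensator must tolerate every controller that stabilizes the given local model. To our knowledge, no lower bound on its rank or order has been given.

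This paper gives such bounds, together with designs that attain them. We treat $N$ subsystems with scalar local signals and coupling matrix $L$, under Assumption 1 below. Let $\rho(L)$ be the least rank of a perturbation that makes $L$ acyclic.

1. The least number of measured signals is exactly $\rho(L)$, whatever the subsystem dynamics are. No other choice of linear sensors allows a linear compensator to use fewer.
2. For compensators of the form used in [1], the least order lies between $\nu\rho(L)$ and $\mu\rho(L)$, with $\nu$ and $\mu$ defined in Section II. For generic subsystems of equal size with equally many private actuators, these bounds differ by a factor of at most two, and for some sizes they coincide.
3. In the two-subsystem setting of [1], the order can always be lowered to $\mu$, and on an open set of plants it cannot be lowered further. With one compensation actuator, the full order used in [1] is optimal on that set.
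4. The direct extension of [1] to $N$ subsystems measures a feedback vertex set and cancels the links leaving it. For almost all link weights, its number of signals can be reduced by a factor of at most two, and this factor is attained. For diffusive coupling with generic weights, we obtain an exact formula. In general, computing $\rho(L)$ is NP-hard.

Some of our tools are classical. For a fixed ordering of the subsystems, finding the perturbation is the triangular minimal rank completion problem of Kaashoek and Woerdeman [6], [7]. Graphs whose Laplacian becomes triangular, with unrestricted diagonal, after a rank-one perturbation have been classified in [8]. Our design combines the state-space expansion of [1], [2] with the dual of Luenberger's functional observer [9]; see also the dynamic covers of [10]. The main new steps are the lower bound over all compensators and the evaluation of the completion rank over all orderings.

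The rest of the paper is arranged as follows. Section II formulates the problem and states the lower bounds. Section III gives the design and shows that the bounds are sharp. Section IV relates $\rho(L)$ to the network topology. Section V gives examples, and Section VI concludes.

**Notation:** We write $\mathrm{dg}(M_i)$ for a block-diagonal matrix and $e_i$ for the $i$-th unit vector. The submatrix of $L$ with row indices at least $i$ and column indices less than $j$ is $L[\ge i,<j]$, and similarly for other index sets. The span of no vectors is $\{0\}$.

The digraph of a square matrix $L$ has an arc $j\to i$ whenever $L_{ij}\ne0$, and loops count as cycles. The matrix is *acyclic* if this digraph has no cycle. Equivalently, it is strictly upper triangular under some labeling of the vertices. "Almost all" and "generic" mean outside the zero set of a nonzero polynomial. Stability means that the closed-loop state matrix is Hurwitz.

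## II. Limits of Compensation for Weak Resilience

### A. Definition of Admissible Compensators

For $i\in\{1,\dots,N\}$, consider the subsystem

$$
\Sigma_i:\quad \dot x_i=A_ix_i+J_iw_i+B_iu_i+R_iv,\qquad z_i=S_ix_i,\qquad y_i=C_ix_i+r_i, \tag{1}
$$

where $x_i\in\mathbb R^{n_i}$ and the signals $u_i,w_i,y_i,z_i$ are scalar. The subsystems are coupled by $w=Lz$ with $L\in\mathbb R^{N\times N}$. The signals $v\in\mathbb R^p$ and $r\in\mathbb R^N$ come from the compensator.

Let $n=\sum_i n_i$. Let $A_0,B,C,J,S$ be the block-diagonal matrices formed from $A_i,B_i,C_i,J_i,S_i$, and let $R$ be the stack of the $R_i$. The network $\Sigma$ has the state matrix

$$
A=A_0+JLS .
$$

The setting of [1, Proposition 1] with scalar signals is

$$
N=2,\qquad L=\begin{bmatrix}0&1\\1&0\end{bmatrix}. \tag{2}
$$

The following assumption is in force throughout.

**Assumption 1.** Each $(A_i,B_i)$ is controllable, each $(A_i,C_i)$ is observable, $J_i\neq0$ and $S_i\ne0$. Furthermore, $(A,R)$ is controllable.

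As in [1], a compensator has the form

$$
\Phi:\quad \dot\phi=\Lambda\phi+\Gamma z,\qquad v=\Theta\phi,\qquad r=\Xi\phi,\qquad \phi\in\mathbb R^\eta, \tag{3}
$$

and $\Sigma_\Phi:u\mapsto y$ is the compensated system. Let $\mathcal K_i$ be the set of finite-dimensional linear time-invariant controllers $\kappa_i:y_i\mapsto u_i$ that stabilize (1) when $w_i$, $v$ and $r_i$ are zero.

**Definition 1.** A compensator is *admissible* if $\Sigma_\Phi$ is weakly resilient, that is, if $(\Sigma_\Phi,\{\kappa_i\})$ is stable for all $\kappa_i\in\mathcal K_i$. The least order of an admissible compensator (3) is denoted by $\eta^\star$.

Note that $\operatorname{rank}\Gamma$ is the number of scalar signals that $\Phi$ must receive, each being a linear combination of the $z_i$.

**Definition 2.** The *cascade rank* of $L$ is

$$
\rho(L)=\min\{\operatorname{rank}(L-T):\ T\in\mathbb R^{N\times N}\text{ is acyclic}\}.
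$$

The matrix $T$ may contain links that are absent from $L$. To evaluate $\rho(L)$, fix a labeling of the subsystems and define

$$
\begin{aligned}
Q&=\{j:\ L[\ge j,\,j]\text{ is not in the column span of }L[\ge j,<j]\},\\
P&=\{i:\ L[i,\le i]\text{ is not in the row span of }L[>i,\le i]\}.
\end{aligned}
$$

The next lemma is a form of the completion formula in [6], [7]. We include its short proof.

**Lemma 1.** The minimum of $\operatorname{rank}(L-T)$ over strictly upper triangular $T$ equals both $|Q|$ and $|P|$. It is unchanged if the entries of $T$ may be rational functions. In particular, $\rho(L)$ is the minimum of $|Q|$ over all labelings.

*Proof.* The matrix $E=L-T$ agrees with $L$ on and below the diagonal. Hence, for $j\in Q$, its $j$-th column is independent of the earlier columns, over any field containing $\mathbb R$. Thus $\operatorname{rank}E\ge|Q|$.

Conversely, build $E$ from left to right. For $j\in Q$, copy the column of $L$. For $j\notin Q$, take a combination of the earlier columns of $E$ that agrees with $L$ in rows $j,\dots,N$. This gives rank $|Q|$. Transposing and reversing the labeling gives the claim for $P$. ∎

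### B. Lower Bounds on Rank and Order

We use two indices. The controllability index $\mu$ is the least $k$ such that $[R,AR,\dots,A^{k-1}R]$ has rank $n$.

For the second, let the columns of $\bar R_i$ be a basis of $\operatorname{im}R_i$. The index $\nu$ is the largest $k$ such that

$$
[\,J_i,\ A_iJ_i,\dots,A_i^{k-1}J_i,\ \ \bar R_i,\ A_i\bar R_i,\dots,A_i^{k-2}\bar R_i\,] \tag{4}
$$

has full column rank for every $i$. For $k=1$ this matrix is $J_i$, so $\nu\ge1$.

**Theorem 1.** Under Assumption 1, every admissible compensator (3) satisfies

$$
\operatorname{rank}[\,\Gamma,\ \Lambda\Gamma,\dots,\Lambda^{k-1}\Gamma\,]\ \ge\ k\,\rho(L),\qquad k=1,\dots,\nu .
$$

In particular, $\operatorname{rank}\Gamma\ge\rho(L)$ and $\eta\ge\nu\rho(L)$.

*Proof.* See Appendix A.

The theorem does not presuppose that $\Phi$ is built from a model of the plant, or that the cascade it produces has static links. The bound on the number of signals also holds for other sensors, such as those of the observer-based design in [1, Remark 2].

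**Proposition 1.** Under Assumption 1, let $(v,r)$ be generated by a proper finite-dimensional linear time-invariant system whose input consists of $k$ linear functionals of $(x,u)$. If the compensated system is weakly resilient, then $k\ge\rho(L)$.

*Proof.* See Appendix B.

## III. Compensator Design with Minimal Rank

We now show that the rank bound is attained for every plant.

**Proposition 2.** Under Assumption 1, there is an admissible compensator (3) with $\operatorname{rank}\Gamma=\rho(L)$ and $\eta\le\min\{n,\mu\rho(L)\}$. Consequently,

$$
\nu\rho(L)\ \le\ \eta^\star\ \le\ \min\{n,\ \mu\rho(L)\}. \tag{5}
$$

*Proof.* Suppose that $T$ is acyclic, $F$ is Hurwitz, and

$$
A\Pi+R\Theta=\Pi F,\qquad \Pi\Gamma=J(L-T). \tag{6}
$$

Set $\Lambda=F-\Gamma S\Pi$ and $\Xi=-C\Pi$. In the coordinates $\phi$ and $\chi=x-\Pi\phi$, the compensated system is

$$
\dot\chi=(A_0+JTS)\chi+Bu,\qquad y=C\chi,\qquad \dot\phi=F\phi+\Gamma S\chi .
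$$

With the local controllers connected, the state matrix is block triangular after a permutation. Its diagonal blocks are $F$ and the isolated local loops. Hence the compensator is admissible.

It remains to solve (6) for a matrix $T$ attaining $\rho=\rho(L)$. One solution is $\Pi=I$ and $\Gamma=J(L-T)$, with $F=A+R\Theta$ Hurwitz. It has order $n$, and in the case (2) it is the design of [1].

For a second solution, factor $L-T=E_1E_2$ with inner dimension $\rho$, and let $g$ be a column of $JE_1$. The pair $(A+I,R)$ has controllability index $\mu$. Hence there are $\theta_0,\dots,\theta_{\mu-1}$ such that

$$
\pi_0=g,\qquad \pi_{t+1}=(A+I)\pi_t+R\theta_t,\qquad \pi_\mu=0. \tag{7}
$$

Thus $A\pi_t+R\theta_t=-\pi_t+\pi_{t+1}$. This is the first equation of (6) for the matrices $[\pi_0,\dots,\pi_{\mu-1}]$ and $[\theta_0,\dots,\theta_{\mu-1}]$ and a Jordan block with eigenvalue $-1$.

Join these $\rho$ chains to form $\Pi$, $\Theta$ and a block-diagonal $F$. Let $\Gamma_0$ select the first vector of each chain, so that $\Pi\Gamma_0=JE_1$. Then $\Gamma=\Gamma_0E_2$ completes a solution of order $\mu\rho$. In both solutions, $\Gamma$ has rank $\rho$. ∎

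**Remark 1.** Since $x=\chi+\Pi\phi$, the estimate $\|x\|_{\mathcal L_2}\le(1+\gamma)\|\chi\|_{\mathcal L_2}$ of [1] persists for $\phi(0)=0$, with $\gamma=\|\Pi(sI-F)^{-1}\Gamma S\|_{\mathcal H_\infty}$. We do not optimize $\gamma$ here.

Next, we evaluate (5) when each subsystem has its own actuators.

**Corollary 1.** Let $n_i=d$ and $R=\mathrm{dg}(\hat R_i)$ with $\hat R_i\in\mathbb R^{d\times q}$, where $1\le q\le d$. For every $L$ and almost all subsystem matrices, Assumption 1 holds and

$$
\Big\lceil \frac d{q+1}\Big\rceil\rho(L)\ \le\ \eta^\star\ \le\ \Big\lceil \frac dq\Big\rceil\rho(L).
$$

The two sides differ by a factor of at most two. If $d=q^2$, then $\eta^\star=q\,\rho(L)$.

*Proof.* The inequalities $\mu\le m:=\lceil d/q\rceil$ and $\nu\ge k:=\lceil d/(q+1)\rceil$ are full-rank conditions, so one instance of each suffices. Let $A_i$ be the shift $e_l\mapsto e_{l+1}$.

For the first, take $J_i=0$ and $\hat R_i=[e_1,A_i^me_1,\dots,A_i^{(q-1)m}e_1]$. For the second, note that $k+q(k-1)\le d$. Hence $J_i$ and the columns of $\hat R_i$ can be chosen so that (4) consists of distinct unit vectors. The remaining parts of Assumption 1 are generic, and (5) applies. ∎

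Thus neither bound in (5) can be improved in terms of $\nu$, $\mu$ and $\rho(L)$ alone when $\nu=\mu$. In the setting of [1], we can characterize the least order exactly and show that stability can force it up to $\mu$.

**Theorem 2.** Consider the two-subsystem network (2).

(a) Under Assumption 1, $\eta^\star$ is the least size of a Hurwitz matrix $F$ for which $A\Pi+R\Theta=\Pi F$ has a solution $(\Pi,\Theta)$ such that $\operatorname{im}\Pi$ contains one of the two columns of $JL$. Furthermore, $\eta^\star\le\mu$.

(b) For all $n_1,n_2\ge1$ and $1\le p\le n$, there is a nonempty open set of plants (1) satisfying Assumption 1 on which

$$
\eta^\star=\mu=\lceil n/p\rceil .
$$

*Proof.* See Appendix C.

**Remark 2.** For $p=1$, part (b) gives $\eta^\star=n$, although $\Gamma$ can be taken to have rank one. For these plants, the reduction suggested in [1, Remark 1] cannot preserve weak resilience. Every compensator (3) of lower order, however accurate as an approximation, is defeated by some locally stabilizing controllers.

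## IV. Cascade Rank and Network Topology

A feedback vertex set of a digraph $\mathcal D$ is a set of vertices meeting every cycle. Its least size is denoted by $\tau(\mathcal D)$. For a simple undirected graph $\mathcal G$, let $m(\mathcal G)$ be the size of a maximum matching. A *diffusive coupling* on $\mathcal G$ is the negative of a weighted Laplacian of $\mathcal G$. Its diagonal belongs to the coupling, so it is absent from the isolated local models.

**Theorem 3.**

(a) Let $L$ have the digraph $\mathcal D$. For almost all arc weights,

$$
\lceil\tau(\mathcal D)/2\rceil\ \le\ \rho(L)\ \le\ \tau(\mathcal D).
$$

The upper bound holds for all weights. For every value of $\tau$, each bound is attained by some digraph.

(b) Let $\mathcal G$ have $N$ vertices, none of them isolated. For almost all diffusive couplings $L$ on $\mathcal G$,

$$
\rho(L)=N-m(\mathcal G),
$$

which is the least number of edges covering all vertices.

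*Proof.* We begin with three observations.

First, $\rho$ does not increase on passing to a principal submatrix, because principal submatrices of acyclic matrices are acyclic.

Second, $\rho$ is additive over direct sums. Indeed, under any labeling, an index belongs to $Q$ exactly when it belongs to the set $Q$ of its own summand.

Third, fix a labeling and suppose that $j\le i$, $i\notin P$ and $j\notin Q$. Deleting row $i$ and then column $j$ gives

$$
\operatorname{rank}L[\ge i,\le j]=\operatorname{rank}L[>i,\le j]=\operatorname{rank}L[>i,<j].
$$

Let $D$ be a largest nonsingular submatrix of $L[>i,<j]$. Border it with the corresponding part $b$ of row $i$, the corresponding part $a$ of column $j$, and the entry $L_{ij}$. The bordered matrix is singular, so

$$
L_{ij}\det D-b\,\operatorname{adj}(D)\,a=0. \tag{8}
$$

If $D$ is empty, this reads $L_{ij}=0$.

For the generic statements, choose the weights so that every minor of $L$ that is a nonzero polynomial in the weights has a nonzero value. Then (8) can hold only as a polynomial identity.

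(a) Setting the columns of a feedback vertex set to zero makes $L$ acyclic. Hence $\rho(L)\le\tau(\mathcal D)$.

For the lower bound, take an optimal labeling and an arc $j\to i$ with $j\le i$. Its weight $L_{ij}$ does not occur in $D$, $a$ or $b$, so (8) is impossible. Thus $i\in P$ or $j\in Q$. Every cycle contains an arc of this kind, so $P\cup Q$ is a feedback vertex set. By Lemma 1,

$$
\tau(\mathcal D)\le|P|+|Q|=2\rho(L).
$$

A 2-cycle has $\rho=\tau=1$. The four-vertex path of Section V-A has $\rho=1$ and $\tau=2$ for all nonzero weights. Disjoint unions of these two digraphs attain the bounds.

(b) Put $m=m(\mathcal G)$ and fix a maximum matching. Give one end of each of its edges a label in $\{1,\dots,m\}$, and give the other end a label in $\{N-m+1,\dots,N\}$. The determinant of $L[>N-m,\le m]$ is a nonzero polynomial, as is seen by setting the weights outside the matching to zero. Hence $L[\ge j,<j]$ has full row rank for every $j>N-m$. None of these $j$ lies in $Q$, so $\rho(L)\le N-m$.

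For the converse, take any vertex set $U$ with any labeling, and apply the third observation to $L[U,U]$ with $j=i$. Regard (8) as a polynomial in the weights of the edges at $i$. These weights do not occur in $D$. The first term of (8) is therefore nonzero and homogeneous of degree one. The second term is zero or homogeneous of degree two. Thus (8) is impossible, the sets $P$ and $Q$ of $L[U,U]$ cover $U$, and

$$
\rho(L[U,U])\ge\lceil |U|/2\rceil .
$$

We now use the Tutte–Berge formula [11]. It provides a vertex set $X$ such that $2m=N+|X|-o$, where $o$ is the number of components of odd size in $\mathcal G-X$. Let $U_1,U_2,\dots$ be all the components of $\mathcal G-X$. The first two observations give

$$
\rho(L)\ge\sum_l\rho(L[U_l,U_l])\ge\sum_l\Big\lceil\frac{|U_l|}2\Big\rceil=\frac{N-|X|+o}{2}=N-m .
$$

That $N-m$ is the edge cover number is Gallai's identity [11]. ∎

**Remark 3.** Genericity cannot be dropped. If $L_{ij}=|i-j|$, then $\tau=N-1$, whereas the completion $E_{ij}=i-j$ shows that $\rho(L)\le2$.

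In the other direction, consider the complete graph with equal weights, $L=\mathbf 1\mathbf 1^{\sf T}-NI$. Here $\rho(L)=N-1$, because $L$ is singular and $NI+T$ is invertible for every acyclic $T$. By part (b), almost every perturbation of the edge weights lowers this to $\lceil N/2\rceil$.

In case (b), the optimum is found by a matching algorithm. The general problem is harder.

**Proposition 3.** Computing $\rho(L)$ or $\eta^\star$ is NP-hard, even for 0–1 matrices $L$ and identical first-order subsystems.

*Proof.* Given a loopless digraph $\mathcal D$, insert a new vertex into each arc, and let $L$ be the 0–1 matrix of the result. We show that $\rho(L)=\tau(\mathcal D)$. The inequality $\rho(L)\le\tau(\mathcal D)$ follows from Theorem 3(a).

For the converse, fix any labeling. Map each old vertex to itself and each new vertex to the head of its arc. We claim that the image of $Q$ meets every cycle of $\mathcal D$. The subdivided cycle has an arc $j\to i$ with $j\le i$, and there are two cases.

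- If $j$ is old, then $L_{ij}$ is the only nonzero entry in row $i$. Hence $j\in Q$.
- If $i$ is old, let $j'\le j$ be the first column with $L_{ij'}\ne0$. Then $j'\in Q$, and its image is $i$.

Thus $|Q|\ge\tau(\mathcal D)$.

Finally, take $A_i=-1$, $B_i=C_i=J_i=S_i=1$ and $R=I$. Then $\mu=\nu=1$, so $\eta^\star=\rho(L)=\tau(\mathcal D)$ by (5). Computing $\tau(\mathcal D)$ is NP-hard [12]. ∎

The reduction preserves the optimal value. Hence the NP-hardness of approximating $\tau$ within any constant factor, shown in the recent preprint [13], carries over to $\rho(L)$ and $\eta^\star$.

## V. Examples

### A. Two Disjoint Loops Opened by One Signal

Consider the path $2-1-4-3$ with links in both directions. It contains the disjoint cycles $\{1,2\}$ and $\{3,4\}$, and $\tau=2$. The nonzero entries of $L$ on or below the diagonal are $L_{21}$, $L_{41}$ and $L_{43}$. Placing $L_{21}L_{43}/L_{41}$ in position $(2,3)$ completes them to a matrix of rank one. Hence $\rho(L)=1$.

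Take unit weights and the dynamics $\dot x=-x+Lx+u+v$, $z=x$, $y=x+r$. Proposition 2 gives

$$
\dot\phi=-\phi+(z_1+z_3),\qquad v=-(2e_1+e_3)\phi,\qquad r=-(e_2+e_4)\phi .
$$

Direct substitution yields the cascade

$$
\begin{aligned}
\dot y_1&=-y_1+y_2+y_4+u_1, & \dot y_2&=-y_2-y_3+u_2,\\
\dot y_3&=-y_3+y_4+u_3, & \dot y_4&=-y_4+u_4 .
\end{aligned}
$$

The saving comes from the link $3\to2$, which does not exist in the physical network.

### B. Attaining the Lower Bound with One Actuator per Subsystem

Let $n_i=d=2k-1$, and let $A_i+I$ be the shift $e_{l+1}\mapsto e_l$, $e_1\mapsto0$. Take $S_i=C_i=e_1^{\sf T}$, $J_i=e_k$, $B_i=e_d$ and $R=B$. For every $L$, Assumption 1 holds with $\nu=k$ and $\mu=d$.

Start (7) from $g=J\varepsilon$, where $\varepsilon\in\mathbb R^N$, with $\theta_0=-L\varepsilon$ and all other $\theta_t$ equal to zero. For $1\le t<k$, the $i$-th block of $\pi_t$ is

$$
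\varepsilon_ie_{k-t}-(L\varepsilon)_ie_{d+1-t},
$$

and then $\pi_k=0$. Chains of length $k$ therefore suffice, and Theorem 1 gives

$$
\eta^\star=\nu\rho(L)\qquad\text{for every }L .
$$

For generic diffusive coupling on a graph with a perfect matching, the optimum is thus exactly $N/2$ signals and $(n+N)/4$ states.

### C. Power Network Model

Consider the fourth-order generator model of [1, Section IV-A]. Unlike [1], we regard each generator as one subsystem. Then $L=-Y$, where $Y$ is the network matrix of that model. The vector $J_i$ is a multiple of $e_2$, the vectors $B_i$ and $\bar R_i$ are multiples of $e_4$, and $S_i=C_i=e_1^{\sf T}$.

The input reaches the valve position, mechanical input, velocity and angle in turn. Hence Assumption 1 holds and $\mu=4$. The vectors $J_i$, $A_iJ_i$ and $\bar R_i$ are independent, so $\nu=2$.

Let $Y$ be a Laplacian with generic weights on a connected graph $\mathcal G$ with $N\ge2$. Then exactly $N-m(\mathcal G)$ signals are needed, and

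$$
2\big(N-m(\mathcal G)\big)\le\eta^\star\le4\big(N-m(\mathcal G)\big).
$$

For five generators coupled all-to-all, this gives three signals and between 6 and 12 states, whereas the plant has 20 states.

## VI. Conclusion

For linear networks with scalar local signals, we have shown that the number of signals needed to enforce weak resilience by a linear compensator is the cascade rank of the coupling matrix. We have bounded the least order above and below by multiples of this number, and each bound is attained. In particular, the order of the compensator in [1] can be reduced to the controllability index and, in general, no further.

For more than two subsystems, we have not determined the exact order in all cases with $\nu<\mu$. Vector-valued local signals and the trade-off between rank and performance also remain open.

## Appendix

### A. Proof of Theorem 1

Write $g_i(s)=C_i(sI-A_i)^{-1}B_i=\beta_i(s)/\alpha_i(s)$ with $\alpha_i=\det(sI-A_i)$. By Assumption 1, $\alpha_i$ and $\beta_i$ are coprime. Define

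$$
\Delta(s)=\Sigma_\Phi(s)-\mathrm{dg}(g_i(s)).
$$

We first need an $N$-subsystem version of the necessity part of [1, Corollary 1]. The idea of assigning the Youla parameters at a single frequency is taken from [1].

**Lemma 2.** Let $\Sigma_\Phi:u\mapsto y$ be any finite-dimensional linear time-invariant system that is stabilized by every choice of $\kappa_i\in\mathcal K_i$. Then $\Delta(s)$ is acyclic.

*Proof.* Let $c_i=(s+1)^{2n_i+1}$. By coprimeness, there are polynomials $\omega_i,\sigma_i$ with

$$
\alpha_i\omega_i-\beta_i\sigma_i=c_i,\qquad \deg\sigma_i<n_i .
$$

Then $\omega_i$ is monic of degree $n_i+1$. For any $t_i\in\mathbb R$, the identity is preserved when $(\omega_i,\sigma_i)$ is replaced with $(\omega_i+t_i\beta_i,\ \sigma_i+t_i\alpha_i)$.

Each such pair gives a strictly proper controller $\kappa_i=\sigma_i/\omega_i$, which we realize with characteristic polynomial $\omega_i$. The local loop has characteristic polynomial $c_i$, so $\kappa_i\in\mathcal K_i$.

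Let $M$ be the state matrix of $\Sigma_\Phi$, and put $\psi_i=\alpha_i\sigma_i/c_i$. The characteristic polynomial of the whole loop is

$$
\begin{aligned}
&\det(sI-M)\,\det\big(\mathrm{dg}(\omega_i)-\Sigma_\Phi\,\mathrm{dg}(\sigma_i)\big)\\
&\qquad=\det(sI-M)\,\Big(\prod_i\frac{c_i}{\alpha_i}\Big)\det\big(I-\Delta\,\mathrm{dg}(\psi_i)\big).
\end{aligned} \tag{9}
$$

Suppose that the digraph of $\Delta$ has a cycle, and let $U$ be the vertex set of a shortest one. The only nonzero entries of $\Delta[U,U]$ are those of this cycle. Let $\delta(s)\not\equiv0$ be their product.

Choose a real $s_0>0$ that is not a zero of $\delta$ and not an eigenvalue of $M$ or $A_0$. By varying $t_i$, we can give $\psi_i(s_0)$ any real value. Take $\psi_i(s_0)=0$ for $i\notin U$ and $\prod_{i\in U}\psi_i(s_0)=1/\delta(s_0)$. At $s_0$, the last determinant in (9) equals

$$
1-\delta(s_0)\prod_{i\in U}\psi_i(s_0)=0 .
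$$

Hence $s_0$ is a closed-loop eigenvalue, which contradicts stability. ∎

Now let (3) be admissible, and label the subsystems so that $\Delta$ is strictly upper triangular. On the state $(x,\phi)$, define

$$
M_0=\begin{bmatrix}A_0&R\Theta\\0&\Lambda\end{bmatrix},\qquad
G=\begin{bmatrix}JL\\ \Gamma\end{bmatrix},\qquad
H=\begin{bmatrix}C&\Xi\end{bmatrix}.
$$

The state matrix of $\Sigma_\Phi$ is $M=M_0+G\,[\,S\ \ 0\,]$. The resolvent identity gives

$$
\Delta(s)=H(sI-M)^{-1}G\ \mathrm{dg}(a_i(s)),\qquad a_i(s)=S_i(sI-A_i)^{-1}B_i .
$$

Here $a_i\not\equiv0$, because $S_i\ne0$ and $(A_i,B_i)$ is controllable.

Let $G_j$ be the $j$-th column of $G$, and let $H_i$ be the $i$-th row of $H$. Define the nested $M$-invariant subspaces

$$
\mathcal W_i=\operatorname{span}\{M^tG_j:\ j\le i,\ t\ge0\}.
$$

Since $\Delta_{ij}=0$ for $j\le i$, we have $H_i\mathcal W_i=0$. Furthermore, for $\xi=(x,\phi)$,

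$$
\xi\in\mathcal W_i\ \text{ and }\ x_l=0\ \text{ for all } l>i
\quad\Longrightarrow\quad
M_0\xi=M\xi-\sum_{l\le i}G_lS_lx_l\in\mathcal W_i . \tag{10}
$$

The next lemma is an internal model property. It says that, on $\mathcal W_i$, the state of the compensator determines the states of subsystems $i,\dots,N$.

**Lemma 3.** If $(x,0)\in\mathcal W_i$, then $x_l=0$ for all $l\ge i$.

*Proof.* We use downward induction on $i$. We have $x_l=0$ for all $l>i$. This is vacuous for $i=N$, and otherwise follows from $\mathcal W_i\subseteq\mathcal W_{i+1}$ and the induction hypothesis.

Since $A_0$ is block diagonal, repeated use of (10) gives $(A_0^tx,0)\in\mathcal W_i$ for all $t\ge0$. Applying $H_i$, we obtain $C_iA_i^tx_i=0$ for all $t$. Observability gives $x_i=0$. ∎

Fix $k\le\nu$, and let $Q$ be the set of Lemma 1 for the present labeling. Since $|Q|\ge\rho(L)$, it suffices to show that the vectors $\Lambda^t\Gamma e_j$ with $0\le t<k$ and $j\in Q$ are linearly independent.

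Suppose, on the contrary, that

$$
\sum_{t=0}^{k-1}\Lambda^{k-1-t}\Gamma\zeta(t)=0,
$$

where the vectors $\zeta(t)\in\mathbb R^N$ are supported in $Q$ and are not all zero. Let $j\in Q$ be the largest index occurring in their supports, and put $w(t)=L\zeta(t)$. Define an auxiliary sequence $\xi(t)=(x(t),\phi(t))$ by

$$
\xi(0)=0,\qquad \xi(t+1)=M_0\xi(t)+G\zeta(t),\qquad 0\le t<k .
$$

The assumed relation says that $\phi(k)=0$. The plant components satisfy

$$
x_i(t+1)=A_ix_i(t)+J_iw_i(t)+R_i\Theta\phi(t). \tag{11}
$$

We claim that the sequences $w_i$ and $x_i$ vanish for $i=N,N-1,\dots,j$. Let $i\ge j$, and suppose that the claim holds for all larger indices. Since $G\zeta(t)\in\mathcal W_i$, induction on $t$ using (10) shows that $\xi(t)\in\mathcal W_i$ for all $t\le k$. As $\phi(k)=0$, Lemma 3 gives $x_i(k)=0$. Because $\phi(0)=0$, this reads

$$
\sum_{t=0}^{k-1}A_i^{k-1-t}J_iw_i(t)+\sum_{t=1}^{k-1}A_i^{k-1-t}R_i\Theta\phi(t)=0 .
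$$

The matrix (4) has full column rank. Hence $w_i(t)=0$ and $R_i\Theta\phi(t)=0$ for all $t<k$. By (11), the sequence $x_i$ vanishes as well, which proves the claim.

Finally, choose $t$ with $\zeta_j(t)\ne0$. The entries of $\zeta(t)$ beyond the $j$-th are zero, and rows $j,\dots,N$ of $L\zeta(t)$ are zero. Thus $L[\ge j,\,j]$ lies in the column span of $L[\ge j,<j]$. This contradicts $j\in Q$, and Theorem 1 follows. ∎

### B. Proof of Proposition 1

By Lemma 2, we may label the subsystems so that $\Delta$ is strictly upper triangular. Define the diagonal matrices

$$
a=S(sI-A_0)^{-1}B,\qquad b=S(sI-A_0)^{-1}J,\qquad h=C(sI-A_0)^{-1}J .
$$

By Assumption 1, $a$ and $h$ are invertible over the field of rational functions. The uncompensated transfer matrix is

$$
\Sigma(s)=\mathrm{dg}(g_i)+hL(I-bL)^{-1}a .
$$

The difference $\Sigma(s)-\Sigma_\Phi(s)$ factors through the $k$ measured signals, so it has rank at most $k$. Put $V=h^{-1}\Delta a^{-1}$, which is strictly upper triangular. Then

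$$
h^{-1}(\Sigma-\Sigma_\Phi)a^{-1}(I-bL)=L-V(I-bL)=(I+Vb)(L-T),
$$

where $T=(I+Vb)^{-1}V$ is strictly upper triangular. Hence $\operatorname{rank}(L-T)\le k$, and Lemma 1 gives $k\ge\rho(L)$. ∎

### C. Proof of Theorem 2

Let $\ell_1,\ell_2$ be the columns of $JL$.

(a) Suppose that $A\Pi+R\Theta=\Pi F$ with $F$ Hurwitz, and that $\Pi f=\ell_j$ for some vector $f$. Let $T$ be $L$ with column $j$ set to zero, and let $\Gamma=fe_j^{\sf T}$. Then $T$ is acyclic and (6) holds. Hence there is an admissible compensator whose order is the size of $F$. The bound $\eta^\star\le\mu$ is (5) with $\rho(L)=1$.

Conversely, take an admissible compensator of order $\eta$, with the labeling and notation of Appendix A. By Lemma 3, the map $(x,\phi)\mapsto\phi$ is injective on $\mathcal W_1$. Thus $\dim\mathcal W_1\le\eta$.

Let the columns of $[\Pi^{\sf T}\ \Psi^{\sf T}]^{\sf T}$ be a basis of $\mathcal W_1$, and let $F$ represent $M$ on $\mathcal W_1$ in this basis. Then $A\Pi+R(\Theta\Psi)=\Pi F$. Since $G_1\in\mathcal W_1$, we also have $\ell_1\in\operatorname{im}\Pi$.

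It remains to show that $F$ is Hurwitz. Let $\mathcal X_i$ be the subspace of states $(x,\phi)$ in which only $x_i$ may be nonzero. The matrix $M$ maps such a state to $A_ix_i$, placed in $\mathcal X_i$, plus $G_iS_ix_i$. Hence

$$
\mathcal W_1\ \subseteq\ \mathcal W_1+\mathcal X_1\ \subseteq\ \mathcal W_2+\mathcal X_1\ \subseteq\ \mathcal W_2+\mathcal X_1+\mathcal X_2
$$

is a chain of $M$-invariant subspaces. Lemma 3 gives $\mathcal X_1\cap\mathcal W_1=\{0\}$ and $\mathcal X_2\cap(\mathcal W_2+\mathcal X_1)=\{0\}$. Thus $M$ induces $A_1$ on the first quotient of the chain and $A_2$ on the last.

It follows that $\det(sI-F)\,\alpha_1\alpha_2$ divides $\det(sI-M)$. Since $\Delta$ is strictly upper triangular, the last determinant in (9) equals one. Therefore $\det(sI-F)$ divides the Hurwitz polynomial (9).

(b) Put $m=\lceil n/p\rceil$. If $m=1$, any plant satisfying Assumption 1 with $R$ invertible has $\eta^\star=\mu=1$ by (5). Let $m\ge2$. We construct an open set of plants, each of which has a row vector $Z$ such that

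$$
ZA^tR=0\quad(0\le t\le m-2),\qquad ZA^t\ell_j>0\quad(0\le t\le m-1,\ j=1,2). \tag{12}
$$

Choose $A_i$, $J_i$ and $S_i$ with positive entries so that $A$ has distinct eigenvalues. This is possible with $A$ near a diagonal matrix having distinct positive entries. Choose $Z$ with positive entries so that $(A,Z)$ is observable. Each $A^t\ell_j$ is nonnegative and nonzero, so the inequalities in (12) hold.

Let $b\in\mathbb R^n$ solve $ZA^tb=0$ for $t\le n-2$ and $ZA^{n-1}b=1$. Then $b,Ab,\dots,A^{n-1}b$ are independent. Set

$$
R=[\,b,\ A^{m-1}b,\ \dots,\ A^{(p-1)(m-1)}b\,].
$$

The columns of $[R,AR,\dots,A^{m-2}R]$ are the vectors $A^tb$ with $t<p(m-1)$. Since $p(m-1)\le n-1$, they are independent and are annihilated by $Z$. Hence (12) holds.

Because this matrix has full column rank, its left kernel varies continuously under small changes of the plant. Thus (12) remains solvable on an open neighborhood of the chosen data, with $B_i$ and $C_i$ arbitrary.

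The condition $\mu=m$ is generic. Indeed, $\mu\ge m$ by counting columns, and equality holds for the same $A$ with the input matrix $[b,A^mb,\dots,A^{(p-1)m}b]$. Assumption 1 is generic as well. Both therefore hold on a nonempty open subset of the neighborhood.

Take a plant in this subset, and suppose that $\eta^\star<m$. By (a), there is a Hurwitz matrix $F$ of size at most $m-1$ such that $A\Pi+R\Theta=\Pi F$ and $\Pi f=\ell_j$ for some $f$ and $j$. Iterating the first equation gives

$$
\Pi F^t=A^t\Pi+\sum_{l=0}^{t-1}A^lR\Theta F^{t-1-l}.
$$

By (12), it follows that

$$
Z\Pi F^tf=ZA^t\ell_j>0,\qquad 0\le t\le m-1 .
$$

The characteristic polynomial $c$ of $F$ has degree at most $m-1$. Its coefficients are positive because $F$ is Hurwitz. Hence $Z\Pi\,c(F)f>0$, which contradicts the Cayley–Hamilton theorem. Therefore $\eta^\star=m$. ∎
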